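# Algorithms for Discovery of All Markov Boundaries with Asymptotically One Run per Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

The TIE\* algorithm of Statnikov, Lytkin, Lemeire and Aliferis finds all Markov boundaries of a response variable by rerunning a single-boundary algorithm on subsets of the variables. The number of runs can be exponential in the number $N$ of boundaries. For boundaries of at most $k$ variables, hypergraph learning lowers it to $N^{k/2+O(1)}$. We give an instantiation of TIE\* that is sound and complete for every distribution and that, with high probability, has output every boundary after
$$N+O(N^{1-1/k}\log N)$$
runs. The implied constant depends on $k$ and on a signal-strength parameter $p$, but not on the number of variables. Given $k$ and $p$, the algorithm can also halt within this bound. The first term is optimal, the second is optimal up to the logarithm, and the dependence on $p$ is optimal up to a constant in the exponent. The algorithm chooses subsets by comparing pairs of observations. Without looking at observations, $N^{(k-1)/2-o(1)}$ runs are necessary under the same assumptions.

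**Keywords:** Markov boundary discovery, variable/feature selection, output-sensitive algorithms, query complexity

## 1. Introduction

A Markov boundary of a response variable $T$ is a minimal set of variables that carries all the available information about $T$. This makes it a natural target for variable selection (Tsamardinos and Aliferis, 2003). It is unique under the intersection property (Pearl, 1988), but in general there can be many. An analyst may then want the whole list, since its members differ in cost and in causal interpretation.

Statnikov et al. (2013) reduced the task of listing all boundaries to that of finding one. Their algorithm TIE\* repeatedly hides some variables, runs a single-boundary algorithm on the rest, and verifies the result. Their main result, Theorem 10, says that with admissible components the output is exactly the set of Markov boundaries. They report that these runs take over 99% of the computing time. For $N$ boundaries of size $k$, their Section 4.4 estimates the number of runs as $O(N2^k)$. We will see that this estimate fails in the worst case for every admissible instantiation.

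This paper strengthens their theorem with an asymptotically optimal bound on the number of runs. We introduce a procedure for choosing the hidden variables, called ASP ("Agreement Set Partitioning").

First, ASP retains soundness and completeness for every distribution, with no parameters to set (Theorem 1).

Second, for fixed boundary size and signal strength, it outputs all boundaries within $N+o(N)$ runs (Theorem 2). Since a run returns at most one boundary, no instantiation of TIE\* can use fewer than $N$.

Third, the $o(N)$ term is nearly optimal as well, and the use of observations is essential (Theorem 3).

Section 2 gives definitions and Section 3 reviews earlier algorithms. Section 4 presents and analyzes ASP. Section 5 contains the lower bounds and Section 6 discusses limitations. Proofs are collected in Appendix A.

## 2. Background and Theory

### 2.1 Notation and Key Definitions

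Let $V$ be a set of $n$ predictors and let $T\notin V$ be the response. The letters $X,Y$ denote single predictors. For a family $\mathcal F$ of sets, a set is *$\mathcal F$-free* if it contains no member of $\mathcal F$. A *transversal* of disjoint sets consists of exactly one element from each.

**Definition 1 (Markov blanket and boundary).** A set $S\subseteq V$ is a *Markov blanket* of $T$ if $T\perp (V\setminus S)\mid S$. A *Markov boundary* is an inclusion-minimal Markov blanket.

We shorten these terms to "blanket" and "boundary", and write $N$ for the number of boundaries. Independence in Definition 1 is joint, as in the proofs of Statnikov et al. (2013).

We use two standard facts. By weak union, a set is a blanket exactly when it contains a boundary. By decomposition and contraction, if $W$ is a blanket, then the boundaries of the marginal distribution of $W\cup\{T\}$ are the original boundaries contained in $W$.

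### 2.2 Runs and Admissibility

TIE\* has three components: a single-boundary algorithm $\mathbb X$, a procedure $\mathbb Y$ that selects subsets $W\subseteq V$, and a verification criterion $\mathbb Z$. A *run on $W$* applies $\mathbb X$ to the variables $W\cup\{T\}$ and then applies $\mathbb Z$ to the result.

**Definition 2 (Admissibility).** $\mathbb X$ and $\mathbb Z$ are *admissible* if $\mathbb X$ returns a boundary of the marginal distribution whenever $W$ is a blanket, and $\mathbb Z$ correctly decides whether the returned set is a boundary of the original distribution.

These are the requirements of rules I and III of Statnikov et al. (2013). For example, IAMB with the Independence criterion satisfies them under local composition (their Theorems 11 and 14). With admissible components, a run on a blanket $W$ *succeeds* and returns a boundary inside $W$. A run on a non-blanket *fails*. We assume nothing about which boundary is returned.

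### 2.3 Agreement Sets

Fix a partition of the range of each predictor into cells. For a predictor with finitely many values, the cells are the values themselves. The *agreement set* of two observations is the set of predictors on which they fall in the same cell.

**Definition 3 (Visibility).** Let $M$ be a boundary and $X\in M$. A *witness* for $(M,X)$ is a non-blanket that contains $M\setminus\{X\}$. A distribution has *visibility at least $p$* if, for each such $(M,X)$, the agreement set of two independent observations is a witness with probability at least $p$.

Visibility follows from a usual signal-strength condition. Suppose $T$ has finitely many values, and let $\eta$ be the probability vector $P(T=\cdot\mid V)$. Put
$$\Delta(S)=\mathbb E\,\|\eta-\mathbb E[\eta\mid S]\|_2^2 ,$$
the excess squared-error risk of predicting from $S$ alone.

**Lemma 1.** *Suppose that every boundary has at most $k$ members and every predictor has at most $q$ cells. Suppose also that*

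1. *$\Delta(M\setminus\{X\})\ge\gamma$ for every boundary $M$ and $X\in M$;*
2. *almost surely, two independent observations whose agreement set is a blanket satisfy $\|\eta-\eta'\|_2^2\le\gamma$.*

*Then the visibility is at least $\gamma^2/(4q^{k-1})$.*

By minimality of boundaries, condition 1 always holds for some $\gamma>0$. Condition 2 is automatic for finite-valued predictors. For predictors in $[0,1]$, it holds with $q=\lceil L/\sqrt\gamma\rceil$ equal intervals if $\eta$ is an $L$-Lipschitz function of each boundary, with the maximum norm on the predictors. Sets other than the $M\setminus\{X\}$ may come arbitrarily close to being blankets.

## 3. Prior Algorithms for Learning Multiple Markov Boundaries

KIAMB (Peña et al., 2007) restarts a randomized search and may return the same boundary many times. TIE\* with its procedure IGS is complete. So is the later TMFBS (Borboudakis and Tsamardinos, 2021), for which we know of no polynomial bound in $N$.

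The strongest earlier bounds come from learning theory. The boundaries form a hypergraph, and testing whether a set is a blanket is an edge-detecting query. Table 1 compares the results.

| Method | Cost for fixed $k$ | Parameters supplied |
|---|---|---|
| TIE\* with IGS | $\Omega(2^N)$ runs in the worst case (Theorem 3d) | none |
| Dualize and advance (Gunopulos et al., 2003) | one run per boundary and per maximal non-blanket; up to $N+k^N$ | none |
| Angluin and Chen (2006), if sizes differ by at most $d$ | $N^{1+d/2}\,\mathrm{polylog}\,n$ tests | $k,d$ |
| Abasi et al. (2014) | $N^{k/2+O(1)}+O(N\log n)$ tests | $k$ |
| **ASP**, for fixed visibility | $N+O(N^{1-1/k}\log N)$ runs, or $(1+o(1))kN\log_2 n$ tests | $k,p$, only in order to halt early |

*Table 1: Cost of finding all $N$ Markov boundaries.*

Agreement sets come from database theory (Beeri et al., 1984). Bläsius et al. (2022) and Schirneck (2026) enumerate the minimal hitting sets of an explicit hypergraph with polynomial delay when those sets have bounded size. Birnick et al. (2020) alternate the sampling of pairs with validation, and Tran (2026) studies the sample sizes needed to recover reducts. In our setting, a sample supplies candidates only. The proof of Theorem 3b shows that false candidates can outnumber any fixed power of $N$, so they cannot be checked one at a time.

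ASP borrows three ideas:

- Its classes come from the private-edge description of minimal hitting sets (Berge and Duchet, 1975), also used by Bläsius et al. (2022).
- Fixing frequent sets of variables and sampling the others follows Angluin and Chen (2006).
- Sampling all classes but one, and deleting conflicts from that one, is related to the random coverings of Alon (1986).

The new steps are the reduction of boundaries of mixed sizes to a partite search using observations, and a partite search with only $o(N)$ failed runs.

## 4. ASP: A Procedure for Generating Subsets of Variables

### 4.1 Pseudo-Code and Trace

ASP keeps the list $\mathcal K$ of known boundaries. It also holds a *pool* consisting of the agreement sets of $m$ disjoint pairs of independent observations. Values of $T$ are not needed to build the pool.

ASP begins with a run on $V$, whose result is output and stored in $\mathcal K$. If the result is empty, it is the only boundary and ASP stops. From now on we assume that all boundaries are nonempty.

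> **CLEAR$(W,E)$**
> 1. While some $B\in\mathcal K$ satisfies $B\subseteq W$, delete $B\cap E$ from $W$.
> 2. Run on $W$. If the run fails, return $W$. Otherwise output the boundary, add it to $\mathcal K$, and go to step 1.

> **TRIAL$(k,r)$**
> 1. For $i=1,\dots,r$, draw $A$ uniformly from the pool and set $A_i\leftarrow$ CLEAR$(A,A)$.
> 2. Let the *class* $C_i$ consist of the predictors that lie outside $A_i$ and inside every $A_j$ with $j\ne i$. Let $C=C_1\cup\dots\cup C_r$. Write $d(F)$ for the current number of $B\in\mathcal K$ with $F\subseteq B\subseteq C$.
> 3. Perform the following *phase* $r$ times.
>    - (a) Let $D$ be the least of $1,2,4,\dots$ with $D^k\ge|\mathcal K|$. Let $\rho=1/(8kD)$.
>    - (b) List the *heavy* sets. These are $\emptyset$ and all $F\subseteq C$ with $|F|<r$, at most one member in each class, and $d(F)\ge D^{r-|F|}$.
>    - (c) For each listed $F$, let $E$ be the first class that $F$ misses, and perform the following *sweep* $64k\rho^{-(r-|F|-1)}$ times. Form $R$ by keeping each variable of the other missed classes independently with probability $\rho$. Call CLEAR$(F\cup E\cup R,\ E)$.

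> **SEARCH$(k,\lambda)$**
>
> For $r=k,k-1,\dots,1$, perform *stage $r$*: repeat TRIAL$(k,r)$ until the number of trials in this stage is at least $\lambda\ln(|\mathcal K|+1)$.

As a trace, let the boundaries be $N$ disjoint pairs $\{X_i,Y_i\}$. Suppose a trial draws $A_1=\{Y_1,\dots,Y_N\}$ and $A_2=\{X_1,\dots,X_N\}$. Then $C_1$ consists of the $X_i$ and $C_2$ of the $Y_i$. A sweep with $F=\emptyset$ outputs every unknown pair whose $Y_i$ was sampled, and then fails once. Many discoveries thus share one failed run.

If $X_1$ formed a boundary with many of the $Y_i$, deleting $X_1$ after the first such discovery would hide the others. In that case $d(\{X_1\})$ grows until $\{X_1\}$ is heavy. The next phase then fixes $X_1$ and deletes from $C_2$ instead.

### 4.2 Specific Instantiations

**ASP-Bounded** receives $k$, $p$ and an error probability $\delta\in(0,1)$. It executes SEARCH$(k,\lambda_0)$ with
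$$\lambda_0=16\,(2/p)^k\log_2(16k/\delta).$$

**ASP-Free** has no parameters. It interleaves processes $0,1,2,\dots$, which share $\mathcal K$.

- Process $j\ge1$ executes SEARCH$(j,\lambda)$ for $\lambda=1,2,4,\dots$.
- Process $0$ is dualize and advance. It runs on an inclusion-maximal $\mathcal K$-free set on which it has not yet failed, outputs and records any boundary found, and repeats. When no such set remains, it halts the whole algorithm.

Turn $t=1,2,\dots$ belongs to process $j$, where $2^j$ is the largest power of two dividing $t$. A turn ends immediately after that process's next failed run.

### 4.3 Analysis of the Algorithm Correctness

**Theorem 1.** *Let $\mathbb X$ and $\mathbb Z$ be admissible. For every distribution, every nonempty pool and all random choices, both instantiations halt, output only Markov boundaries, and output none twice. ASP-Free outputs all Markov boundaries.*

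Thus ASP-Free has the full guarantee of Theorem 10 of Statnikov et al. (2013).

### 4.4 Complexity Analysis

The following is our main result.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $\mathbb X$ and $\mathbb Z$ be admissible. Suppose that $T$ has $N$ Markov boundaries, each of size at most $k$, and that the visibility is at least $p>0$. Let $\delta\in(0,1)$ and $m\ge(8/p)\ln(2kN/\delta)$, and put*
$$\Phi=(c_0k/p)^k\,N^{1-1/k}\,\ln(N+1)\,\ln(2/\delta).$$

*(a) ASP-Bounded always halts within $N+\Phi$ runs. With probability at least $1-\delta$, it outputs all Markov boundaries.*

*(b) With probability at least $1-\delta$, ASP-Free outputs all Markov boundaries within its first $N+\Phi$ runs.*

Since $N\le n^k$, a pool of $O(p^{-1}(k\log n+\log(2/\delta)))$ pairs is always enough. ASP-Bounded performs no exhaustive search between runs. It finds heavy sets by going through the at most $2^k$ subsets of each known boundary. Its overhead per run is therefore $2^k$ times a polynomial in $n$ and $N$ of absolute degree.

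Complexity can also be measured in exact conditional independence tests.

**Corollary 1.** *Under the distributional and pool assumptions of Theorem 2, all Markov boundaries can be found with probability at least $1-\delta$ using at most $N(k\lceil\log_2(n+1)\rceil+1)+\Phi$ tests. For fixed $k,p,\delta$ and $n\to\infty$, this is $(1+o(1))kN\log_2n$. If $p\le1/(8k)$, $\delta\le1/4$ and $\log N=o(\log n)$, this number is asymptotically optimal in the worst case among algorithms that use tests and a sample of any prescribed finite size.*

## 5. Lower Bounds

Let $\mathcal P$ be the class of distributions that have ternary predictors and a binary response and satisfy the composition property. IAMB is admissible throughout this class. Let $\mathcal P(k,p)$ be the subclass with boundaries of size at most $k$ and visibility at least $p$.

An algorithm may use randomness, runs, and exact yes/no tests of conditional independence between disjoint subsets of $V\cup\{T\}$. It may also inspect $s$ observations, where $s$ is any finite number chosen in advance for the given class and $n$. It is *data-blind* if $s=0$.

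An algorithm *solves* a class if, for every member of the class and all admissible $\mathbb X,\mathbb Z$, it halts with the exact list of boundaries with probability at least $3/4$. A *negative query* is a failed run, or a test of $T\perp B\mid S$ that reports dependence.

**Theorem 3.** *The following are worst-case lower bounds on the expected number of negative queries.*

*(a) For $k\ge2$, every algorithm that solves $\mathcal P(k,\frac1{8k})$ needs $\frac14N^{1-1/k}$, for arbitrarily large $N$.*

*(b) For each integer $c\ge1$ there is $\alpha>0$ such that, for infinitely many $k$ and, for each of them, arbitrarily small $p$, every algorithm that solves $\mathcal P(k,p)$ needs $\frac14N^cp^{-\alpha k}$.*

*(c) For fixed $k\ge3$, every data-blind algorithm that solves $\mathcal P(k,\frac1{16k})$ needs $N^{(k-1)/2-o(1)}$, for arbitrarily large $N$.*

*(d) For each $N\ge2$, every algorithm that solves all of $\mathcal P$ needs $\frac14(2^N-2)$ on a member of $\mathcal P(2,\frac1{16})$ with $N$ boundaries.*

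A complete execution of TIE\* includes at least $N$ successful runs. Part (a) therefore shows that its optimal cost, for fixed $k\ge2$ and $p\le1/(8k)$, is $N+N^{1-1/k+o(1)}$.

Part (b) shows that a factor $p^{-\Omega(k)}$ is unavoidable, even if any fixed power of $N$ is allowed. In particular, no bound of the form $f(k)N^c$ holds uniformly over signal strengths.

Part (c) shows that the hypergraph learners of Table 1 cannot match Theorem 2 for $k\ge4$, even when they are promised the same visibility.

Part (d) rules out the estimate $O(N2^k)$ for IGS. It also explains why ASP-Free can finish its output early but cannot halt early.

## 6. Discussion

### 6.1 Main Findings

For fixed boundary size and signal strength, listing all Markov boundaries costs asymptotically one single-boundary run per item. Two principles produce this bound. Agreement sets give classes that every boundary inside their union must meet. The search can then confine its deletions to one class, so that many discoveries share one failed run.

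### 6.2 Limitations and Open Problems

Like the theorem it strengthens, our result assumes that $\mathbb X$ and $\mathbb Z$ make correct decisions. The lower bounds treat them as oracles. The constant $(c_0k/p)^k$ is large, we report no experiments, and we make no claim of a practical speedup.

Two questions remain open. One is whether the logarithm in Theorem 2 is needed. The other is whether the factor $q^{k(k-1)}$ arising from Lemma 1 is needed when $\gamma$ is constant.

## Appendix A. Proofs of Theorems and Lemmas

We use the following Chernoff bound. If each of $t$ successive events has probability at least $\theta$ given the past, then the probability that at most $\theta t/2$ of them occur is at most $e^{-\theta t/8}$.

### A.1 Visibility and Correctness

**Proof of Lemma 1.** Let $S=M\setminus\{X\}$. Index the at most $q^{k-1}$ joint cells of $S$ by $z$, and let $w_z$ be their probabilities. Let $b_z$ be the probability that $\|\eta-\eta'\|_2^2>\gamma$, given that both observations lie in cell $z$.

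The variance of $\eta$ within $z$ is half the conditional mean of $\|\eta-\eta'\|_2^2$. This squared distance never exceeds $2$, so the variance is at most $\gamma/2+b_z$. The cell is a function of $S$, so the average within-cell variance is at least $\Delta(S)\ge\gamma$. Hence $\sum_z w_zb_z\ge\gamma/2$, and Cauchy–Schwarz gives
$$\sum_z w_z^2b_z\ \ge\ \sum_z(w_zb_z)^2\ \ge\ \frac{\gamma^2}{4q^{k-1}}.$$
The left side is the probability that the pair agrees on $S$ and has $\|\eta-\eta'\|_2^2>\gamma$. By condition 2, the agreement set of such a pair is almost surely a non-blanket. ∎

**Lemma 2.** *Suppose that every boundary inside $W$ meets $E$.*

*(i) CLEAR$(W,E)$ ends after exactly one failed run and returns a non-blanket. If $W$ is a non-blanket, it returns $W$.*

*(ii) If some boundary inside $W$ meets $E$ in $X$ alone, then afterwards $\mathcal K$ has a member $B$ with $X\in B\subseteq W$.*

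*Moreover, in a trial the classes are disjoint and every boundary inside $C$ meets every class. All calls to CLEAR therefore satisfy the supposition.*

**Proof.** Each deletion shrinks $W$, and each successful run is followed by a deletion. Nothing is deleted from a non-blanket. This proves (i).

In (ii), the returned set cannot contain the given boundary, so $X$ is deleted at some point. This happens only because of a member of $\mathcal K$ that contains $X$ and lies in $W$.

The calls in step 1 of a trial satisfy the supposition because boundaries are nonempty. So each $A_i$ is a non-blanket. We have $C_i\cap A_i=\emptyset$ and $C_j\subseteq A_i$ for $j\ne i$. Thus the classes are disjoint, and $C\setminus C_i\subseteq A_i$ contains no boundary. ∎

**Proof of Theorem 1.** Every run is made on a $\mathcal K$-free set, so every successful run returns a new boundary. Trials are finite by Lemma 2, and stages are finite because $|\mathcal K|\le N$. Thus ASP-Bounded halts.

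In ASP-Free every turn is finite. Process 0 has every second turn and fails at most once on each subset of $V$, so it eventually halts the algorithm. At that time every maximal $\mathcal K$-free set is a non-blanket. An unknown boundary would be $\mathcal K$-free and would lie in one of these sets, which is impossible. ∎

### A.2 The Upper Bound

In Lemmas 3–5, all boundaries have size at most $k$. Other processes are allowed to add boundaries to $\mathcal K$ between calls to CLEAR.

**Lemma 3.** *For $\lambda\ge1$, SEARCH$(k,\lambda)$ makes at most $10k^2(32k)^k\lambda N^{1-1/k}\ln(N+1)$ failed runs.*

**Proof.** By Lemma 2, it suffices to count calls to CLEAR. At the start of a phase, $|\mathcal K|\le D^k$, and each boundary has at most $\binom kj$ subsets of size $j$. So there are at most $\binom kjD^{k-r+j}$ heavy sets of size $j$. This also holds for $j=0$.

Since $D\le2N^{1/k}$, the number of sweeps in the phase is at most
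$$\sum_{j<r}\binom kjD^{k-r+j}\cdot64k(8kD)^{r-j-1}\ \le\ 8(16k)^kD^{k-1}\ \le\ 4(32k)^kN^{1-1/k}.$$
A trial has $r\le k$ phases and $r$ further calls, so it makes at most $5k(32k)^kN^{1-1/k}$ calls. Each of the $k$ stages has at most $\lceil\lambda\ln(N+1)\rceil\le2\lambda\ln(N+1)$ trials. ∎

**Lemma 4.** *At the start of a phase of TRIAL$(k,r)$, suppose that all boundaries of size greater than $r$ are known. Let $M$ be a boundary that is a transversal of the classes, and let $F\subsetneq M$ be heavy. Then, with probability at least $1-e^{-k}$, the following holds at the end of the phase, with that phase's value of $D$:*
$$d(H)\ge D^{r-|H|}\quad\text{for some $H$ with }F\subsetneq H\subseteq M.\tag{1}$$

**Proof.** Consider the sweeps for $F$. Let $X$ be the member of $M$ in $E$. Put $U=M\setminus(F\cup\{X\})$ and $\ell=|U|=r-|F|-1$. In each sweep, $R'=R\setminus U$ is independent of $R\cap U$. For $S\subseteq U$ put
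$$W(S)=F\cup E\cup R'\cup S.$$
Every boundary inside $W(S)$ meets all classes, and therefore contains $F$.

*Step 1: choosing the set whose count will grow.* Let $\sigma(R')$ be an inclusion-minimal $S\subseteq U$ such that $W(S)$ contains a boundary through $X$, with ties broken by a fixed rule. It exists because $M\subseteq W(U)$. We have
$$\sum_{S\subseteq U}\tfrac12(2k)^{-|U\setminus S|}=\tfrac12\Big(1+\frac1{2k}\Big)^{\ell}<1 .$$
So there is a set $S^*\subseteq U$ such that, with $u=|U\setminus S^*|$,
$$\Pr[\sigma(R')=S^*]\ge\tfrac12(2k)^{-u}.\tag{2}$$
This set does not depend on $\mathcal K$, and we use it for all sweeps for $F$. Put $F^*=F\cup\{X\}\cup S^*$, so that $r-|F^*|=u$.

*Step 2: known boundaries rarely interfere.* Consider a sweep at whose start (1) is false. In particular, $M$ is unknown. Suppose a known boundary $B$ through $X$ lies in $W(S^*)$. Then $H=B\cap M$ satisfies $F\cup\{X\}\subseteq H\subseteq F^*$ and $H\ne M$.

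The boundary $B$ has a variable outside $M$ in each of the $r-|H|$ classes that $H$ misses, and all these variables must belong to $R'$. For a given $B$, this has probability at most $\rho^{r-|H|}$. For a given $H$, there are at most $d(H)<D^{r-|H|}$ such boundaries. Since $D\rho=1/(8k)$,
$$\Pr[\text{$W(S^*)$ contains a known boundary through $X$}]\le\sum_{\substack{F\cup\{X\}\subseteq H\subseteq F^*\\H\ne M}}(8k)^{-(r-|H|)}\le\tfrac13(2k)^{-u}.\tag{3}$$
For the last inequality, the sum is at most $e^{1/8}(8k)^{-u}$ when $u\ge1$, and at most $e^{1/8}-1$ when $u=0$.

*Step 3: productive sweeps.* Call the sweep *productive* if $\sigma(R')=S^*$, the event in (3) does not occur, and $R\cap U=S^*$. Given the past, the first two conditions depend only on $R'$. By (2), (3) and $(1-\rho)^u\ge7/8$, the sweep is productive with probability at least
$$\tfrac16(2k)^{-u}\rho^{\ell-u}(1-\rho)^u\ \ge\ \tfrac18(2k)^{-u}\rho^{\ell-u}.$$

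In a productive sweep, CLEAR receives $W(S^*)$. This set contains a boundary through $X$, and every such boundary is unknown. An unknown boundary has at most $r$ members. Lying inside $C$, it meets all $r$ classes, so it meets $E$ in $X$ alone.

By Lemma 2(ii), the sweep discovers a new boundary $B$ with $X\in B\subseteq W(S^*)$. Since $B\subseteq W(B\cap S^*)$, minimality of $S^*$ gives $S^*\subseteq B$. Thus $F^*\subseteq B$, and $d(F^*)$ increases.

*Step 4: counting.* Call a sweep a *hit* if it is productive or if (1) already holds at its start. There are $64k\rho^{-\ell}$ sweeps. Multiplying this number by the probability bound of Step 3 gives
$$8k(2k\rho)^{-u}=8k(4D)^u.$$
By the Chernoff bound, there are at least $D^u$ hits except with probability $e^{-k}$. In that case either (1) held at some point, or $d(F^*)\ge D^u$. Counts never decrease, so (1) holds at the end. ∎

Call the pool *representative* if, for every boundary $M$ and $X\in M$, at least a fraction $p/2$ of its entries are witnesses for $(M,X)$.

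**Lemma 5.** *If the pool is representative and $\lambda\ge\lambda_0$, then with probability at least $1-\delta/2$ all boundaries are known after SEARCH$(k,\lambda)$.*

**Proof.** Condition on any history up to stage $r$ in which all larger boundaries are known. It suffices to show that this stage misses a boundary of size $r$ with probability at most $\delta/(2k)$. For the analysis, imagine that its trials continue indefinitely.

Fix a boundary $M=\{X_1,\dots,X_r\}$. Regard $D$ as a function of the current $\mathcal K$. Call a trial *good for $M$* if $M$ is known at its end or $D$ increases during it.

With probability at least $(p/2)^r$, the $i$th draw is a witness for $(M,X_i)$ for every $i$. CLEAR leaves these sets unchanged. Each $A_i$ then contains $M\setminus\{X_i\}$ and, being a non-blanket, omits $X_i$. So $X_i\in C_i$, and $M$ is a transversal of the classes.

Now apply Lemma 4 phase by phase, starting from $F=\emptyset$. Whenever (1) holds, one of three things happens:

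- $H=M$, in which case $M$ is known;
- $D$ has increased;
- $H$ is a strictly larger heavy subset of $M$ in the next phase.

The third case cannot occur in all $r$ phases. Since $ke^{-k}<1/2$, each trial is good for $M$ with conditional probability at least $\theta=\frac12(p/2)^k$.

For an integer $z\ge1$, let $J(z)=\lceil\lambda\ln(z+1)\rceil$. Let $\mathcal E(M,z)$ be the event that at most $\lceil\log_2z\rceil$ of the first $J(z)$ trials are good for $M$. We have $\theta\lambda\ge8\log_2(16k/\delta)\ge32$, and hence $\theta J(z)/2\ge\lceil\log_2z\rceil$. The Chernoff bound gives
$$\Pr[\mathcal E(M,z)]\le(z+1)^{-\theta\lambda/8}\le\frac{\delta}{2k}(z+1)^{-3}.$$

Fix an order of the boundaries of size $r$. Suppose the stage stops with $|\mathcal K|=z$ while one of them is unknown. The first unknown one, $M$, is among the first $z+1$ in this order. At least $J(z)$ trials have been made, and $D$ has increased at most $\lceil\log_2z\rceil$ times. So $\mathcal E(M,z)$ has occurred. The total probability of these events is at most
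$$\sum_{z\ge1}(z+1)\,\frac{\delta}{2k}\,(z+1)^{-3}<\frac{\delta}{2k}.\qquad ∎$$

**Proof of Theorem 2.** There are at most $kN$ pairs $(M,X)$. By the Chernoff bound, the pool is representative except with probability $kNe^{-pm/8}\le\delta/2$. There are at most $N$ successful runs, because no boundary is returned twice. Part (a) now follows from Lemmas 3 and 5.

For (b), follow process $k$ until it completes its first search with $\lambda\ge\lambda_0$. By Lemma 5, all boundaries are then known, with overall probability at least $1-\delta$. If process 0 halts earlier, they are all known by Theorem 1.

The values of $\lambda$ used by process $k$ up to this point sum to less than $4\lambda_0$. Its $i$th turn is turn $2^k(2i-1)$ overall, and each turn contains one failed run. By Lemma 3, the total number of failed runs so far is at most
$$2^{k+1}\cdot40k^2(32k)^k\lambda_0N^{1-1/k}\ln(N+1)=1280k^2\Big(\frac{128k}{p}\Big)^k\log_2\!\Big(\frac{16k}{\delta}\Big)N^{1-1/k}\ln(N+1).$$
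This is at most $\Phi$ for a suitable absolute constant $c_0$. ∎

### A.3 The Lower Bounds

**Lemma 6.** *Let $\mathcal B$ be a nonempty antichain of nonempty subsets of $V$. Let $A_1,\dots,A_L$ be a list of $\mathcal B$-free sets, and let $0<\varepsilon\le1/2$. There is a distribution in $\mathcal P$ with the following properties.*

*(i) Its boundaries are the members of $\mathcal B$. Up to symmetry, its only conditional independences between disjoint nonempty sets are $T\perp B\mid S$ with $S$ a blanket.*

*(ii) With probability $1-\varepsilon$, an observation is drawn from a law that depends only on the list.*

*(iii) If each set $M\setminus\{X\}$ with $X\in M\in\mathcal B$ lies in some $A_j$, then the visibility is at least $1/(8L)$.*

**Proof.** Let $v_A$ be the assignment that equals $0$ on $A$ and $1$ elsewhere. Mix the following components with weights $\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\frac\varepsilon2,\frac\varepsilon2$:

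1. the all-zero assignment;
2. $v_{A_j}$ for a uniform index $j$;
3. $v_A$ for a uniform $\mathcal B$-free set $A$;
4. an assignment in $\{0,2\}^V$, obtained by drawing $\beta$ uniformly from $\{1/4,3/4\}$ and setting each predictor to $2$ independently with probability $\beta$.

Set $T=1$ in components 2 and 3, and $T=0$ otherwise. Property (ii) is immediate.

If $S$ contains a member of $\mathcal B$, then $T=1$ exactly when some variable of $S$ equals $1$. So $S$ determines $T$. If $S$ is $\mathcal B$-free and $X\notin S$, condition on $S$ being all zero. The events $T=1$ and $X=2$ are then both possible but mutually exclusive. Hence $T\not\perp X\mid S$.

Next, two predictors $X,Y$ are dependent given any set of other variables. With no conditioning, the events $X=1$ and $Y=2$ are possible and mutually exclusive. Otherwise, set all conditioning predictors to $2$, and set $T=0$ if $T$ is conditioned on. What remains is a mixture of product laws with a nonconstant parameter $\beta$, where component 1 counts as $\beta=0$. So $X$ and $Y$ are positively correlated.

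Decomposition now gives (i), and the independences listed there satisfy composition. Finally, one observation is all zero and the other is $v_{A_j}$ with probability at least $2\cdot\frac14\cdot\frac1{4L}$. Their agreement set is $A_j$, which proves (iii). ∎

The next lemma hides one additional boundary, a method used for monotone formulas by Angluin (1988).

**Lemma 7.** *Let $\mathcal G$ and $\mathcal C$ be disjoint families such that every $\mathcal G$-free set contains at most $h$ members of $\mathcal C$. Suppose Lemma 6, with $\varepsilon=1/(4s+2)$, gives a distribution $P_0$ for $\mathcal G$ and a distribution $P_M$ for each $\mathcal G\cup\{M\}$, $M\in\mathcal C$. Suppose also that $s=0$ or that all these distributions use the same list. Then an algorithm that solves this collection makes, in expectation, at least $|\mathcal C|/(4h)$ negative queries on $P_0$.*

**Proof.** Let $\mathbb X$ return the first member of $\mathcal G$ inside $W$ whenever there is one. On a non-blanket $W$ it returns $W$, which by Lemma 6(i) is the boundary of that marginal distribution.

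By Lemma 6(i), a query can have different answers under $P_0$ and $P_M$ only if it is a run on, or a test of $T$ conditioned on, a $\mathcal G$-free set containing $M$. Say that such a query *exposes* $M$. It is a negative query under $P_0$.

Couple the two executions with the same random choices. By Lemma 6(ii), their samples can be made equal except with probability $s\varepsilon\le1/4$. Both executions are correct, and hence differ, with probability at least $1/2$. So the execution on $P_0$ exposes $M$ with probability at least $1/4$. Sum over $M$, noting that one query exposes at most $h$ members of $\mathcal C$. ∎

**Proof of Theorem 3.** Each part applies Lemma 7 with $N=|\mathcal G|$. In (a)–(c), $V$ consists of groups $V_1,\dots,V_k$ of $a$ variables each.

**(a)** Identify each group with $\mathbb Z_a$, where $a\ge2$. Let $\mathcal C$ consist of the transversals with sum zero, and let $\mathcal G$ consist of the other transversals. Use the list $V\setminus V_1,\dots,V\setminus V_k$, which gives visibility at least $1/(8k)$.

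If a set contains two members of $\mathcal C$, exchanging one coordinate in which they differ produces a member of $\mathcal G$ inside it. So $h=1$, and $|\mathcal C|=a^{k-1}\ge N^{1-1/k}$.

**(b)** The construction was suggested by the certificate separations of Balodis et al. (2021). A similar contrast between large transversals and small hitting sets drives the conditional time lower bounds of Kobayashi et al. (2026) and Mary (2026).

Put $b=12c+2$ and $g=2b^2$. Let $k=bt$ for a positive integer $t$, and let $a\ge k$. There are sets $\Gamma(1),\dots,\Gamma(k)\subseteq\{1,\dots,k\}$, each of size at most $g$, such that
$$\text{every set $U$ of $t$ indices is disjoint from $\Gamma(i)$ for fewer than $t$ values of $i$.}\tag{4}$$
Indeed, form each $\Gamma(i)$ from $g$ independent uniform draws. A union bound over $U$ and over $t$ values of $i$ shows that (4) fails with probability at most $4^k(1-1/b)^{gt}\le4^ke^{-2k}<1$.

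For each $i$, put on the list all sets that omit $V_i$, contain exactly one variable of each $V_j$ with $j\in\Gamma(i)\setminus\{i\}$, and contain the other groups entirely. The list has at most $ka^g\le a^{g+1}$ entries. Call a set *uncovered* if it lies in no listed set.

Let $\mathcal G$ consist of the minimal uncovered sets of size at most $3t$, and let $\mathcal C$ consist of all $a^k$ transversals. A transversal is uncovered because it meets every group. Deleting its variable in $V_i$ leaves a subset of a set listed for $i$. So transversals are minimal uncovered sets, of size $k>3t$.

Each $\mathcal G\cup\{M\}$ is therefore an antichain, the listed sets are free of it, and the condition of Lemma 6(iii) holds. Since $a\ge8$, the visibility is at least $p=a^{-(g+2)}$.

Suppose $W$ contains a transversal and has at least two variables in each of $t$ groups, indexed by $U$. Choose two variables of $W$ from each of these groups. Choose also one variable of $W$ from each $V_i$ with $\Gamma(i)\cap U=\emptyset$. By (4), at most $3t$ variables are chosen. For every $i$, the chosen set either meets $V_i$ or has two variables in some $V_j$ with $j\in\Gamma(i)\setminus\{i\}$. It is thus uncovered, so $W$ contains a member of $\mathcal G$.

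It follows that $\mathcal G\neq\emptyset$ and that we may take $h=a^t$. Since $N\le(ka)^{3t}\le a^{6t}$ and $k-t-6ct=k/2$,
$$|\mathcal C|/h=a^{k-t}\ \ge\ N^ca^{k/2}=N^cp^{-k/(2g+4)}.$$
Take $\alpha=1/(2g+4)$.

**(c)** We use Theorem 1.2 of Gowers and Janzer (2021) in the following case. For fixed $k$, there are graphs on $a$ vertices with $a^{k-1-o(1)}$ cliques of size $k$, in which every clique of size $k-1$ lies in at most one clique of size $k$.

Make each group a copy of the vertex set of such a graph. Let $\mathcal G$ consist of the pairs of variables from different groups whose vertices are equal or nonadjacent. Then $a\le N\le k^2a^2$. Let $\mathcal C$ consist of the $\mathcal G$-free transversals, which are the ordered $k$-cliques.

If a $\mathcal G$-free set contained two members of $\mathcal C$, exchanging one differing coordinate would give two distinct $k$-cliques that share $k-1$ vertices. So $h=1$, and $|\mathcal C|\ge N^{(k-1)/2-o(1)}$.

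For $P_0$, list the $k$ groups. For $P_M$, list the groups and the $k$ sets $M\setminus\{X\}$. The lists may differ because $s=0$. All visibilities are at least $1/(16k)$.

**(d)** This is the example of Angluin (1988). Let $\mathcal G$ consist of $N$ disjoint pairs $\{X_i,Y_i\}$. List the two sets $\{X_1,\dots,X_N\}$ and $\{Y_1,\dots,Y_N\}$. Let $\mathcal C$ consist of the other $2^N-2$ transversals of the pairs. Then $h=1$, each $P_M$ is in $\mathcal P$, and $P_0\in\mathcal P(2,\frac1{16})$. ∎

**Proof of Corollary 1.** We implement a run by the usual binary search. First test whether $W$ is a blanket, and fail if it is not.

Otherwise, order $W$. Maintain a set $S$ and a prefix $Q$ such that $S\cup Q$ is a blanket and every boundary inside it contains $S$. Start with $S=\emptyset$ and $Q=W$. With $\lceil\log_2(n+1)\rceil$ tests, shorten $Q$ to the shortest prefix for which $S\cup Q$ is still a blanket. If $Q$ is empty, then $S$ is a boundary. If not, move the last variable of $Q$ to $S$, which preserves the invariant, and repeat. When $|S|=k$, the invariant forces $S$ to be a boundary.

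A successful run thus costs at most $k\lceil\log_2(n+1)\rceil+1$ tests, and a failed run costs one. Theorem 2(a) gives the upper bound. For fixed parameters $\Phi=O(N)$, which gives the asymptotic form.

For the lower bound, take $k$ groups of size $a=\lfloor n/k\rfloor$. Apply Lemma 6 to every family of $N$ transversals, with the common list $V\setminus V_1,\dots,V\setminus V_k$ and with $\varepsilon=1/(4s+2)$. Replace the sample by one drawn from the common law of Lemma 6(ii). This lowers the success probability by at most $1/4$, so it remains at least $1/2$.

Hence some fixed sample and fixed random choices identify at least half of the $\binom{a^k}{N}$ families. Tests have binary answers, so their worst-case number is at least
$$\log_2\binom{a^k}{N}-1\ \ge\ N\log_2(a^k/N)-1=(1-o(1))\,kN\log_2n.\qquad ∎$$
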